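\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\medskip}
\newcommand{\done}{\hspace*{\fill}$\diamond$}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\def\R{\mathbb R}\def\E{\mathbb E}\def\cP{\mathcal P}
\def\A{\mathbf A}\def\D{\mathbf D}\def\G{\mathbf G}\def\I{\mathbf I}
\def\M{\mathbf M}\def\Q{\mathbf Q}\def\T{\mathbf T}\def\U{\mathbf U}
\def\V{\mathbf V}\def\W{\mathbf W}\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\Z{\mathbf Z}\def\Del{\mathbf\Delta}
\def\tA{\tilde{\mathbf A}}\def\Sk{\mathbf S_k}\def\tSk{\tilde{\mathbf S}_k}
\def\va{\mathbf a}\def\ve{\mathbf e}\def\vu{\mathbf u}\def\vv{\mathbf v}
\def\vw{\mathbf w}\def\vx{\mathbf x}\def\vy{\mathbf y}\def\vz{\mathbf z}

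\begin{document}
\title{An Elementary Analysis of Sparse PCA from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a self-contained proof of the theorem of Kundu, Drineas and Magdon-Ismail on how many sampled elements of a data matrix suffice for sparse PCA. The known proof passes through a sparsification theorem and the matrix Bernstein inequality, and so rests on the Golden--Thompson inequality or on Lieb's concavity theorem. We replace this machinery by a one-paragraph argument, whose main ingredient is that an operator and its adjoint have the same norm. No constant is lost. In fact, we obtain the error $\epsilon(2+\epsilon/k)\norm{\A}_2^2$ claimed in the theorem, whereas the original derivation gives twice that.
\end{abstract}

\section{Introduction}

Principal components are the directions along which a data set varies most. They are easier to interpret when each involves only a few features, and imposing this restriction gives \emph{sparse PCA}. \citet{KDMspca} showed that good sparse components can be found even when most of the data matrix is never seen, provided that the observed elements are sampled with a preference for large ones. Our question is how little is needed to prove this.

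Let $\A\in\R^{m\times n}$ be a non-zero data matrix. Call $\V\in\R^{n\times k}$ \emph{feasible} if its columns are orthonormal and each has at most $r$ non-zero entries. Given a sketch $\tA$ of $\A$, take any maximizers
\begin{equation}\label{eq:spca}
\Sk\in\mathop{\arg\max}_{\V\text{ feasible}}\trace(\V^T\A^T\A\V),
\qquad
\tSk\in\mathop{\arg\max}_{\V\text{ feasible}}\trace(\V^T\tA^T\tA\V).
\end{equation}
The variance lost by working with the sketch is
\[
L=\trace(\Sk^T\A^T\A\Sk)-\trace(\tSk^T\A^T\A\tSk).
\]
We prove the following two theorems of \citet{KDMspca}. The first holds for every sketch, and the second is their main result.

\begin{theorem}[Loss from a Sketch]\label{thm:det}
$L\le 2k\norm{\A^T\A-\tA^T\tA}_2$.
\end{theorem}

\begin{theorem}[Sampling Complexity]\label{thm:main}
Let $\epsilon>0$ and $0<\delta<1$. Build $\tA$ from $s$ elements of $\A$ by $(\ell_1,\ell_2)$-sampling, with any mixing parameter $\alpha\in(0,1]$. If
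\begin{equation}\label{eq:s}
s\ge\frac{2k^2}{\epsilon^2}\left(\rho^2+\frac{\epsilon\gamma}{3k}\right)\log\left(\frac{m+n}{\delta}\right),
\end{equation}
then $L\le\epsilon(2+\epsilon/k)\norm{\A}_2^2$ with probability at least $1-\delta$.
\end{theorem}

Section~\ref{sec:sketch} recalls the sampling scheme and the parameters $\rho^2$ and $\gamma$. For $\alpha$ bounded away from $1$, we have $\rho^2=O(\tilde k\max\{m,n\})$, where $\tilde k$ is the stable rank of $\A$.

The original proof of Theorem~\ref{thm:main} imports its difficult step, a bound on $\norm{\A-\tA}_2$, from \citet{KDMhybrid}. Following \citet{DZ11}, that bound is deduced from the matrix Bernstein inequality of \citet{R11}. This in turn uses the method of \citet{AW02}, which needs the Golden--Thompson inequality. The now standard alternative needs Lieb's concavity theorem \citep{T12,T26}. Proofs by exchangeable pairs \citep{MJCFT14} or symmetrization \citep{T16} avoid both, but their constants are too large to give (\ref{eq:s}).

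We use none of these results. Instead we bound the expectation of a product of independent random matrices, taken in any order and with repetitions (Lemma~\ref{lem:product}). The first and last occurrences of a matrix each cost a standard deviation, and every other occurrence costs a norm. Since this bound ignores the order of the factors, Bernstein's scalar calculation applies unchanged. The deterministic step also shrinks, to one line that needs neither a surrogate optimization lemma nor von Neumann's trace inequality.

\paragraph{Discussion.}
The original proof drops a factor of two in its last step. It inserts $\norm{\A-\tA}_2\le(\epsilon/k)\norm{\A}_2$ into Theorem~\ref{thm:det}, and the result is $L\le 2\epsilon(2+\epsilon/k)\norm{\A}_2^2$. The spectral bound alone cannot give the stated constant. For example, take $k=r=1$, $\A=\mathrm{diag}(1,1-2\epsilon)$ and $\tA=(1-\epsilon)\I$, with $\epsilon<2/5$. The second coordinate vector is optimal for $\tA$, and it loses $4\epsilon(1-\epsilon)>\epsilon(2+\epsilon)$. Our replacement for the entire original chain is complete by the end of Section~\ref{sec:sketch}. Section~\ref{sec:two} serves only to recover the missing factor.

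Several of our ideas have antecedents. Lemma~\ref{lem:tail} is the known matrix Bernstein inequality, and its use of the trace exponential is due to \citet{AW02}; only the way we bound that exponential differs. Term-by-term comparison of matrix moments with scalar ones appears in \citet{B01} for pairings, and in \citet{B15} for positive semidefinite summands, through the H\"older and Araki--Lieb--Thirring inequalities. Closest in method are \citet{BKNPW26}, who treat a Gaussian matrix as a multiplication operator on random vectors, split it into a creation operator and its adjoint, and announce Bernstein-type results by operator arguments. Lemma~\ref{lem:product} shares this viewpoint, although we do not know of an earlier statement of it. Inequality (\ref{eq:basic}) is the usual starting point for analyzing an empirical maximizer \citep[e.g.,][]{VL13}, and the block matrix in Section~\ref{sec:two} is an instance of Schur complement linearization.

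\paragraph{Notation.}
Matrices and vectors are in bold, and $\ve_i$ is a coordinate vector. We write $\norm{\cdot}_2$ for the Euclidean and spectral norms, $\ip{\X}{\W}=\trace(\X^T\W)$, $\norm{\X}_F^2=\ip{\X}{\X}$ and $\norm{\X}_{\ell_1}=\sum_{i,j}|\X_{ij}|$. The largest eigenvalue of a symmetric matrix is $\lambda_{\max}$. Throughout,
\[
N=\max\{m,n\},\quad \tilde k=\norm{\A}_F^2/\norm{\A}_2^2,\quad
\Del=\tA-\A,\quad \D=\tA^T\tA-\A^T\A .
\]

\section{Sparse PCA from a Random Sketch}

Since $\tSk$ is at least as good as $\Sk$ for the sketch,
\begin{equation}\label{eq:basic}
L\le\trace(\tSk^T\D\tSk)-\trace(\Sk^T\D\Sk).
\end{equation}
The right side is a sum of $2k$ terms $\pm\vv^T\D\vv$ with $\norm{\vv}_2=1$. This proves Theorem~\ref{thm:det}.

To control $\D$ for a random sketch, we need one general tool. Let $\rho,\gamma>0$, and let $\Z_1,\ldots,\Z_s$ be independent random symmetric $d\times d$ matrices with
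\begin{equation}\label{eq:hyp}
\E\Z_t=\mathbf 0,\qquad \norm{\Z_t}_2\le\gamma,\qquad
\E\norm{\Z_t\vu}_2^2\le\rho^2\norm{\vu}_2^2\quad\text{for all }\vu\in\R^d.
\end{equation}
Put $c_0=1$, $c_1=0$, and $c_\nu=\rho^2\gamma^{\nu-2}$ for $\nu\ge2$.

\begin{lemma}[Product bound]\label{lem:product}
Assume (\ref{eq:hyp}). If each index $t$ occurs $\nu_t$ times in the list $t_1,\ldots,t_q$, then
\[
\norm{\E[\Z_{t_1}\cdots\Z_{t_q}]}_2\le c_{\nu_1}\cdots c_{\nu_s}.
\]
\end{lemma}

Before proving the lemma, we show how it gives concentration.

\begin{lemma}[Bernstein bound]\label{lem:tail}
Assume (\ref{eq:hyp}), and let $\eta>0$. If $s\ge2\eta^{-2}(\rho^2+\gamma\eta/3)\log(d/\delta)$, then $\lambda_{\max}(\frac1s\sum_t\Z_t)\le\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\theta=\eta/(\rho^2+\gamma\eta/3)$. Since $\nu!\ge2\cdot3^{\nu-2}$ for $\nu\ge2$,
\[
\sum_{\nu\ge0}\frac{c_\nu\theta^\nu}{\nu!}\le1+\frac{\rho^2\theta^2}{2(1-\gamma\theta/3)}=1+\frac{\theta\eta}{2}.
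\]
Expand $\exp(\theta\sum_t\Z_t)$ as a power series and multiply out. Exactly $q!/(\nu_1!\cdots\nu_s!)$ products have multiplicities $\nu_1,\ldots,\nu_s$, where $q=\sum_t\nu_t$. So Lemma~\ref{lem:product} gives
\[
\E\trace\exp\Big(\theta\sum_t\Z_t\Big)
\le d\sum_{\nu_1,\ldots,\nu_s\ge0}\ \prod_{t=1}^s\frac{c_{\nu_t}\theta^{\nu_t}}{\nu_t!}
\le d\Big(1+\frac{\theta\eta}{2}\Big)^s\le d\,e^{s\theta\eta/2}.
\]
The trace is positive, and it exceeds $e^{s\theta\eta}$ whenever $\lambda_{\max}(\sum_t\Z_t)>s\eta$. By Markov's inequality, this has probability at most $d\,e^{-s\theta\eta/2}\le\delta$.
\end{proof}

\paragraph{A Proof of Lemma~\ref{lem:product}.}
Consider the Hilbert space of random vectors $\vx=\vx(\Z_1,\ldots,\Z_s)\in\R^d$, with norm $(\E\norm{\vx}_2^2)^{1/2}$. Multiplication by $\Z_t$ is a self-adjoint operator of norm at most $\gamma$. Let $\cP_t$ average over $\Z_t$ with the other matrices held fixed. This is an orthogonal projection, and it commutes with $\Z_{t'}$ and $\cP_{t'}$ for $t'\ne t$. Because $\cP_t\vx$ is independent of $\Z_t$, (\ref{eq:hyp}) gives
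\[
\cP_t\Z_t\cP_t=0\qquad\text{and}\qquad\norm{\Z_t\cP_t}\le\rho .
\]
Taking adjoints, $\norm{\cP_t\Z_t}\le\rho$ as well. For a constant vector $\vu$,
\[
\E[\Z_{t_1}\cdots\Z_{t_q}]\,\vu=(\cP_1\cdots\cP_s)\,\Z_{t_1}\cdots\Z_{t_q}\,(\cP_1\cdots\cP_s)\,\vu .
\]
For each $t$ in the list, slide the two copies of $\cP_t$ inward until each meets a $\Z_t$. If $\nu_t=1$, this creates the factor $\cP_t\Z_t\cP_t=0$. If $\nu_t\ge2$, the first occurrence becomes $\cP_t\Z_t$ and the last becomes $\Z_t\cP_t$. These have norm at most $\rho$, and the other $\nu_t-2$ occurrences have norm at most $\gamma$. The unmoved projections have norm at most $1$. Multiplying the norms proves the lemma.\done

\subsection{The $(\ell_1,\ell_2)$-Sampling Sketch}\label{sec:sketch}

The scheme of \citet{KDMhybrid} draws $s$ positions independently, with replacement, from the distribution
\[
p_{ij}=\alpha\frac{|\A_{ij}|}{\norm{\A}_{\ell_1}}+(1-\alpha)\frac{\A_{ij}^2}{\norm{\A}_F^2}.
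\]
If draw $t$ returns $(i,j)$, set $\Y_t=(\A_{ij}/p_{ij})\ve_i\ve_j^T$. The sketch is $\tA=\frac1s\sum_t\Y_t$. The parameters of Theorem~\ref{thm:main}, as in \citet[Theorem~4]{KDMspca}, are
\[
\rho^2=\frac{\tilde kN}{\alpha\tilde k\norm{\A}_2/\norm{\A}_{\ell_1}+1-\alpha},
\qquad
\gamma=1+\max_{\A_{ij}\ne0}\frac{|\A_{ij}|}{p_{ij}\norm{\A}_2}\le1+\frac{\sqrt{mn\tilde k}}{\alpha}.
\]
Rescaling $\A$ changes none of $p_{ij}$, $\rho$ and $\gamma$. From now on we assume (\ref{eq:s}) and set
\[
\norm{\A}_2=1,\qquad\eta=\epsilon/k,\qquad\tau=\eta(2+\eta).
\]
The goal is then $L\le k\tau$, and $s$ is large enough for Lemma~\ref{lem:tail} whenever $d\le m+n$.

The error $\Del$ is the average of the independent, mean-zero matrices $\X_t=\Y_t-\A$, and $\norm{\X_t}_2\le\gamma$. Since $|\A_{ij}|\le1$, we have $|\A_{ij}|\ge\A_{ij}^2$, and so $p_{ij}\ge N\A_{ij}^2/\rho^2$. Hence, for every fixed $\W$,
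\begin{equation}\label{eq:var}
\E\ip{\X_t}{\W}^2\le\E\ip{\Y_t}{\W}^2=\sum_{\A_{ij}\ne0}\frac{\A_{ij}^2}{p_{ij}}\W_{ij}^2\le\frac{\rho^2}{N}\norm{\W}_F^2 .
\end{equation}
Summing over the $m$ choices $\W=\ve_i\vu^T$, or the $n$ choices $\W=\vw\ve_j^T$, gives
\begin{equation}\label{eq:var2}
\E\norm{\X_t\vu}_2^2\le\rho^2\norm{\vu}_2^2,\qquad\E\norm{\X_t^T\vw}_2^2\le\rho^2\norm{\vw}_2^2 .
\end{equation}
Thus the matrices $\Z_t=\left(\begin{smallmatrix}\mathbf 0&\X_t^T\\ \X_t&\mathbf 0\end{smallmatrix}\right)$ satisfy (\ref{eq:hyp}). Their average has largest eigenvalue $\norm{\Del}_2$. By Lemma~\ref{lem:tail}, with probability at least $1-\delta$ we have $\norm{\Del}_2\le\eta$, and therefore
\begin{equation}\label{eq:spectral}
\norm{\D}_2=\norm{\A^T\Del+\Del^T\A+\Del^T\Del}_2\le\tau .
\end{equation}
Theorem~\ref{thm:det} now gives $L\le2k\tau$, which is the bound that the original argument establishes.

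\subsection{Recovering the Factor of Two}\label{sec:two}

The factor of two comes from bounding the two traces in (\ref{eq:basic}) separately. But $\Sk$ can be fixed before sampling, so we may subtract its contribution before applying Lemma~\ref{lem:tail}. Let $\Q=\Sk\Sk^T/k$. This matrix is positive semidefinite, with $\trace\Q=1$ and $\norm{\Q}_F\le1$.

\begin{lemma}[One-sided bound]\label{lem:one}
Fix a subspace of $\R^n$ of dimension $h$, where $1\le h\le2N-3$. With probability at least $1-\delta$, every unit vector $\vv$ in it satisfies
\[
\vv^T\D\vv-\ip{\D}{\Q}\le\tau .
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
If $N\ge3$, then Lemma~\ref{lem:one} applies to all of $\R^n$. Summing over the columns of $\tSk$ and using (\ref{eq:basic}) gives $L\le k\tau$, as required.

It remains to treat $m,n\le2$. If $k=n$ then $L=0$, so let $n=2$ and $k=1$. Write $\vy=\Sk$, take a unit vector $\vz\perp\vy$, and write $\tSk=a\vy+b\vz$. Put
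\[
g=\norm{\A\vy}_2^2-\norm{\A\vz}_2^2,\qquad \tilde g=\norm{\tA\vy}_2^2-\norm{\tA\vz}_2^2 .
\]
If $r=1$ then $ab=0$, and otherwise $\vy,\vz$ are eigenvectors of $\A^T\A$. Either way, $L=gb^2$. Comparing $\tSk$ with the feasible vector $b\vy+a\vz$ gives $(a^2-b^2)\tilde g\ge0$, so $\tilde g>0$ implies $|b|\le|a|$. The number $g$ is not random, and $g\le\tau$ needs no argument. Each remaining case uses a single event of probability at least $1-\delta$.
\begin{itemize}
\item If $\tau<g\le2\tau$, then Lemma~\ref{lem:one} for the line through $\vz$ gives $\tilde g\ge g-\tau>0$. So $L\le g/2\le\tau$.
\item If $g>2\tau$, then (\ref{eq:spectral}) gives $\tilde g\ge g-2\tau>0$. So $L\le g|ab|$, which is zero if $r=1$. Otherwise $\tSk$ is an eigenvector of $\tA^T\tA$, and $g|ab|=|(b\vy-a\vz)^T\D\tSk|\le\tau$.\done
\end{itemize}

\paragraph{A Proof of Lemma~\ref{lem:one}.}
Let the columns of $\U\in\R^{n\times h}$ be an orthonormal basis of the subspace; the main case is $\U=\I$. Define three linear functions of $\X\in\R^{m\times n}$:
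\begin{gather*}
\G(\X)=\A^T\X+\X^T\A,\qquad \T(\X)=\U^T\G(\X)\U-\ip{\G(\X)}{\Q}\,\I,\\
\M(\X)=\begin{pmatrix}\T(\X)&\sqrt\tau\,\U^T\X^T\\ \sqrt\tau\,\X\U&\mathbf 0\end{pmatrix}.
\end{gather*}
We first show that $\T(\X_t)$ satisfies (\ref{eq:hyp}) with $2\gamma$ and $2\rho$ in place of $\gamma$ and $\rho$.

\emph{Norm.} The number $\ip{\G(\X)}{\Q}$ lies between the extreme eigenvalues of $\G(\X)$, so $\norm{\T(\X)}_2$ is at most their difference. This difference is at most $2$ for $\G(\A)=2\A^T\A$. With $\va=\A^T\ve_i$, it is at most $\norm{\va}_2^2+1\le2$ for
\[
\G(\ve_i\ve_j^T)=\tfrac12(\va+\ve_j)(\va+\ve_j)^T-\tfrac12(\va-\ve_j)(\va-\ve_j)^T .
\]
By linearity, $\norm{\T(\X_t)}_2\le2(\gamma-1)+2=2\gamma$.

\emph{Variance.} For $\vu,\vw\in\R^h$, we have $\vw^T\T(\X)\vu=\ip{\X}{\A\W}$, where
\[
\W=\U(\vw\vu^T+\vu\vw^T)\U^T-2(\vw^T\vu)\Q .
\]
Fix a unit vector $\vu$, and let $\vw$ run through an orthonormal basis containing $\vu$. Then $\norm{\W}_F^2=2$ for $\vw\ne\vu$, while $\norm{\W}_F^2\le4(1+\norm{\Q}_F^2)\le8$ for $\vw=\vu$. Since $\norm{\A\W}_F\le\norm{\W}_F$, (\ref{eq:var}) gives
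\[
\E\norm{\T(\X_t)\vu}_2^2\le(2h+6)\rho^2/N\le4\rho^2 .
\]

Now let $\vx=(\vx_1,\vx_2)\in\R^h\times\R^m$. The variance bound, (\ref{eq:var2}) and the triangle inequality in mean square give
\[
\E\norm{\M(\X_t)\vx}_2^2\le\rho^2\Big[\big(2\norm{\vx_1}_2+\sqrt\tau\norm{\vx_2}_2\big)^2+\tau\norm{\vx_1}_2^2\Big]\le\rho^2(2+\eta)^2\norm{\vx}_2^2 ,
\]
because $\left(\begin{smallmatrix}2&\sqrt\tau\\ \sqrt\tau&0\end{smallmatrix}\right)$ has eigenvalues $2+\eta$ and $-\eta$. By the norm bounds, the same display holds without the expectation and with $\gamma$ in place of $\rho$. So $\Z_t=\M(\X_t)/(2+\eta)$ satisfies (\ref{eq:hyp}), in dimension $h+m\le n+m$. By Lemma~\ref{lem:tail}, $\lambda_{\max}(\M(\Del))\le(2+\eta)\eta=\tau$ with probability at least $1-\delta$.

On this event, take any unit vector $\vv=\U\vu$ and evaluate the quadratic form of $\M(\Del)$ at $(\vu,\Del\vv/\sqrt\tau)$:
\[
\vv^T\G(\Del)\vv-\ip{\G(\Del)}{\Q}+2\norm{\Del\vv}_2^2\le\tau+\norm{\Del\vv}_2^2 .
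\]
Since $\D=\G(\Del)+\Del^T\Del$ and $\ip{\Del^T\Del}{\Q}\ge0$, the lemma follows.\done

\paragraph{Conclusion.}
The sampling theorem for sparse PCA follows, with its stated constants, from the product bound and the scalar variance estimate (\ref{eq:var}). The product bound charges each summand for its own variance, so it does not recover the parameter $\norm{\sum_t\E\Z_t^2}_2$ of \citet{T12} for summands with different distributions. Sampling with replacement gives identically distributed summands, so nothing is lost here. We have not addressed the question of \citet{KDMspca} of whether the factor $k^2$ in (\ref{eq:s}) can be lowered to $k$.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AW02}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem[Bandeira et~al.(2026)]{BKNPW26}
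A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[Boedihardjo(2015)]{B15}
M.~Boedihardjo. Maximum moments of sum of independent random matrices. arXiv:1510.01623, 2015.

\bibitem[Buchholz(2001)]{B01}
A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319:1--16, 2001.

\bibitem[Drineas and Zouzias(2011)]{DZ11}
P.~Drineas and A.~Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. \emph{Inform. Process. Lett.}, 111:385--389, 2011.

\bibitem[Kundu et~al.(2015a)]{KDMspca}
A.~Kundu, P.~Drineas, and M.~Magdon-Ismail. Approximating sparse PCA from incomplete data. arXiv:1503.03903, March 2015. Statements and numbering refer to this version; a conference version appeared in \emph{NIPS} 2015.

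\bibitem[Kundu et~al.(2015b)]{KDMhybrid}
A.~Kundu, P.~Drineas, and M.~Magdon-Ismail. Recovering PCA from hybrid-$(\ell_1,\ell_2)$ sparse sampling of data elements. arXiv:1503.00547, 2015.

\bibitem[Mackey et~al.(2014)]{MJCFT14}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42:906--945, 2014.

\bibitem[Recht(2011)]{R11}
B.~Recht. A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.}, 12:3413--3430, 2011.

\bibitem[Tropp(2012)]{T12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Tropp(2016)]{T16}
J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem[Tropp(2026)]{T26}
J.~A. Tropp. Applied random matrix theory. arXiv:2604.27119, 2026.

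\bibitem[Vu and Lei(2013)]{VL13}
V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947, 2013.

\end{thebibliography}
\end{document}
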